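\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Exact Fixed-Length Redundancy for\\ Smooth Symmetric Rate-Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed-length coding of a symmetric source under an almost-sure distortion constraint, the volume bound and random coding place the redundancy between $\log n/(2n)$ and $3\log n/(2n)$, to leading order. We prove that the upper value is exact for a uniform source on a compact connected homogeneous manifold with an invariant $C^3$ distortion measure, at every distortion level strictly between the extremes. This is three times the variable-length redundancy. If the level may be exceeded with probability $\exp(-n^a)$, $a>0$, the coefficient of $\log n/n$ is $1/2+\min\{a,1\}$. The converse carries the Coxeter--Few--Rogers covering bound beyond Euclidean balls. The same method shows that, for fixed $1<p<\infty$, every covering of $\R^n$ by translates of an $\ell_p$ ball has density at least $c_pn$. It also shows that binary covering codes of radius $(1-\beta)n/2$ have density at least $c/(\beta^2\log(1/\beta))$ when $0<\beta\le1/2$ and $n\beta^2\ge20\log(1/\beta)$. The exact redundancy for a fixed finite alphabet remains open.
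\end{abstract}

\section{Introduction}

A lossy block code may have fixed or variable length, and it may meet its distortion target on average or with probability one. Codes that meet it with probability one are called \emph{$d$-semifaithful}. For a source with enough symmetry, all four combinations have the rate-distortion function $R_I(D)$ as their limiting rate. They can be told apart only through the \emph{redundancy}, the amount by which the best rate at blocklength $n$ exceeds that limit.

Three of the four combinations are now well understood. Zhang, Yang and Wei~\cite{zyw} found that fixed-length coding under an average constraint has redundancy $\frac{\log n}{2n}$ to leading order,\footnote{Logarithms are natural and rates are in nats.} for finite alphabets and under regularity conditions. Sriramu and Wagner~\cite{sw} proved that the same value is exact for both variable-length problems when the source is uniform on a finite set and the distortion matrix is permutation symmetric. Their key observation is that all distortion balls of a given radius are then equally likely. Fan~\cite{fan} has since determined both variable-length coefficients for finite alphabets, and for general alphabets under regularity conditions. Flamich \emph{et al.}~\cite{fhal} characterize the variable-length cost under an average constraint to within a constant. Fixed-length coding at a constant probability of excess distortion is studied in~\cite{kv,tan}.

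This paper concerns the fourth combination. A fixed-length $d$-semifaithful code is a covering of the whole space by distortion balls, and its first-order rate is classical~\cite{mp}. In the symmetric case a ball has probability of order $e^{-nR_I(D)}/\sqrt n$ at best. The redundancy is therefore decided by the \emph{density} of the covering, which is the number of balls times this probability. The density is at least one, and random coverings achieve $O(n\log n)$~\cite{rogers}. These bounds give the redundancies $\frac{\log n}{2n}$ and $\frac{3\log n}{2n}$.

The converses in~\cite{sw,fan} compare one cell at a time with a ball, so they cannot detect that balls must overlap. The classical result that does is due to Coxeter, Few and Rogers~\cite{cfr}: every covering of $\R^n$ by equal Euclidean balls has density $\Omega(n)$. Its proof uses Delaunay simplices and is tied to Euclidean geometry. We know of no comparable bound for other additive distortion measures.

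We prove such a bound for a continuous counterpart of the class in~\cite{sw}, namely uniform sources on compact connected homogeneous manifolds with invariant $C^3$ distortion measures (Definition~\ref{def:pair}). For these pairs, at every interior distortion level, the fixed-length $d$-semifaithful redundancy is $\frac{3\log n}{2n}$ to leading order. We also determine how the coefficient moves from $\frac12$ to $\frac32$ as the permitted probability of excess distortion decreases to zero. The method yields two further covering bounds. It extends the linear bound of~\cite{cfr} to $\ell_p$ balls for each fixed $1<p<\infty$. It also shows that the density of long binary covering codes~\cite{chll} of radius $Dn$ tends to infinity as $D\to\frac12$.

Achievability is the standard random covering argument, which amounts to stopping the rejection sampler of~\cite{sw} after a fixed number of proposals. The converse is the new part. Given a codebook of small density, we start at a typical source sequence and perturb it until it lies in no ball. A small random perturbation makes the distortion to each nearby codeword diffuse and also drift upward. Integration by parts shows that the two effects are in exact balance. If we perturb orthogonally to the distortion gradients of the closest codewords, those codewords keep the drift and lose the diffusion. There is room to do this as long as the density is a small fraction of the dimension.

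Moving orthogonally to nearly tight constraints while controlling a potential, with the squared norm as a clock, is an idea from algorithmic discrepancy theory~\cite{lm,lrr,pv}, which grew out of Spencer's theorem~\cite{spencer}. Those arguments can afford to lose a constant factor in a large-deviations exponent. Here such a loss would be exponential in $n$. We avoid it by starting from a typical point, using a potential that solves the relevant heat equation exactly, and lowering a barrier gradually. The total loss is then a constant factor in the size of the code.

Our exact result needs a continuous source alphabet, because the perturbations must be small. In Section~\ref{sec:binary} we adapt the argument to the binary cube, but the resulting bound does not grow with $n$ when $D$ is fixed. Thus we do not determine the fixed-length $d$-semifaithful redundancy of the finite pairs treated in~\cite{sw}.

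\section{Problem Setup}

Let $\cX$ and $\cY$ be the source and reconstruction alphabets. The source $X^n$ is i.i.d.\ with law $P_X$, and $d(x^n,y^n)=\frac1n\sum_{l=1}^n d(x_l,y_l)$.

\begin{definition}\label{def:pair}
A source-distortion pair $(P_X,d)$ is \emph{smooth symmetric} if the following hold.
\begin{enumerate}[i)]
\item $\cX$ is a compact connected smooth Riemannian manifold without boundary, of dimension $m\ge1$, and $P_X$ is its normalized volume.
\item $\cY$ is a compact metric space, and $d:\cX\times\cY\to[0,\infty)$ is continuous with minimum value $0$.
\item Each $d(\cdot,y)$ is of class $C^3$, with derivatives up to order three bounded uniformly in $y$.
\item A compact group $G$ acts continuously on $\cX$ and $\cY$, the action on $\cX$ is transitive and isometric, and $d(gx,gy)=d(x,y)$.
\end{enumerate}
\end{definition}

Examples include a uniform phase with $d(x,y)=1-\cos(x-y)$, a uniform point of the sphere $S^m$ reproduced in the unit ball under squared error, and a uniform subspace under squared chordal distance. The action on $\cY$ need not be transitive.

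\begin{definition}
For $0\le\varepsilon<1$, let $M_n(D,\varepsilon)$ be the least size of a codebook $\cC\subset\cY^n$ with
\begin{equation}
\Pr\Big(\min_{y^n\in\cC}d(X^n,y^n)>D\Big)\le\varepsilon .
\end{equation}
The operational fixed-length rate is $\widehat R_n(D,\varepsilon)=\frac1n\log M_n(D,\varepsilon)$. The case $\varepsilon=0$ is fixed-length $d$-semifaithful coding.
\end{definition}

Common randomness does not lower this rate, since some realization of it performs at least as well as the average.

\subsection{Rate-distortion function}

Let $R_I(D)$ be the infimum of $I(X;Y)$ subject to $E[d(X,Y)]\le D$, and let $D^*=\min_yE[d(X,y)]$. We fix $0<D<D^*$ and abbreviate $R=R_I(D)$. The following parametric form is of a standard kind.

\begin{lemma}\label{lem:param}
For a smooth symmetric pair and $0<D<D^*$, there are $\lambda>0$ and a distribution $Q$ on $\cY$ with the following properties. Put $Z(y)=E[e^{-\lambda d(X,y)}]$ and $Z^*=\max_yZ(y)$. Then
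\begin{equation}\label{eq:param}
R=-\lambda D-\log Z^* .
\end{equation}
For $Y\sim Q$, the law of $d(x,Y)$ does not depend on $x$, and $E[e^{-\lambda d(x,Y)}]=Z^*$. Under the tilted distribution $e^{-\lambda d(x,y)}Q(dy)/Z^*$, the variable $d(x,Y)$ has mean $D$ and positive variance.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:param}.
\end{proof}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the pair and on $D$, except in Section~\ref{sec:lp}, where they depend only on $p$, and in Section~\ref{sec:binary}, where they are absolute.

\section{Main Results}

\begin{theorem}\label{thm:main}
Consider a smooth symmetric pair and $0<D<D^*$. There are constants $C$ and $n_0$ such that for all $n\ge n_0$ and $0\le\varepsilon\le1/20$, with $L=\min\{\log(1/\varepsilon),\,n\log n\}$,
\begin{equation}\label{eq:main}
\log L-\log\log L-C\;\le\;\log M_n(D,\varepsilon)-nR_I(D)-\tfrac12\log n\;\le\;\log L+C .
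\end{equation}
\end{theorem}

Taking $L=n\log n$ and $L=\min\{n^a,n\log n\}$ gives the exact coefficients.

\begin{corollary}
For a smooth symmetric pair and $0<D<D^*$,
\begin{equation}
\lim_{n\to\infty}\frac{\widehat R_n(D,0)-R_I(D)}{\frac{\log n}{n}}=\frac32,
\qquad
\lim_{n\to\infty}\frac{\widehat R_n(D,e^{-n^a})-R_I(D)}{\frac{\log n}{n}}=\frac12+\min\{a,1\}\quad(a>0).
\end{equation}
\end{corollary}

The lemma behind the converse also gives the next two theorems.

\begin{theorem}\label{thm:lp}
For each $1<p<\infty$ there is $c_p>0$ with the following property. If $B$ is an $\ell_p$ ball in $\R^n$ and $\cC+B=\R^n$, then
\begin{equation}\label{eq:lpdensity}
\liminf_{t\to\infty}\frac{|\cC\cap[-t,t]^n|\,\vol(B)}{(2t)^n}\ge c_p\,n .
\end{equation}
\end{theorem}

By Rogers' theorem~\cite{rogers}, this is tight up to a factor $O(\log n)$.

\begin{theorem}\label{thm:binary}
There is an absolute constant $c>0$ with the following property. Let $n$ and $r$ be positive integers such that $\beta=1-2r/n$ satisfies $0<\beta\le\frac12$ and $n\beta^2\ge20\log(1/\beta)$. If $M$ Hamming balls of radius $r$ cover $\{-1,1\}^n$, then
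\begin{equation}\label{eq:bindensity}
M\,2^{-n}\sum_{j=0}^r\binom nj\;\ge\;\frac{c}{\beta^2\log(1/\beta)} .
\end{equation}
\end{theorem}

For example, at radius $\lfloor n/2-n^a\rfloor$ with $\frac12<a<1$, the density is $\Omega(n^{2-2a}/\log n)$.

\section{Proof of the achievability result}

Draw $M$ codewords independently from $Q^{\times n}$. By Lemma~\ref{lem:param}, the probability
\begin{equation}
p_n=Q^{\times n}\big(d(x^n,Y^n)\le D-1/n\big)
\end{equation}
is the same for every $x^n$. Appendix~\ref{app:ball} shows that, for large $n$,
\begin{equation}\label{eq:ball}
p_n\ge c\,e^{-nR}/\sqrt n .
\end{equation}
A given sequence has distortion greater than $D-1/n$ to every codeword with probability at most $e^{-Mp_n}$.

If $L=\log(1/\varepsilon)$, take $M=\lceil L/p_n\rceil$. The probability of excess distortion, averaged over codebooks, is then at most $\varepsilon$.

Otherwise $L=n\log n$. Since $d$ is uniformly Lipschitz in $x$, there is a set $\mathcal N\subset\cX$ of at most $(Cn)^m$ points such that each $x$ has some $x'\in\mathcal N$ with $\sup_y|d(x,y)-d(x',y)|\le1/n$. Take $M=\lceil(mn\log(Cn)+1)/p_n\rceil$. By the union bound, some codebook covers all of $\mathcal N^n$ at level $D-1/n$. It therefore covers $\cX^n$ at level $D$.

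In both cases $M\le CL\sqrt n\,e^{nR}$, which is the upper bound in~(\ref{eq:main}).

\section{Proof of the converse result}\label{sec:converse}

Define the \emph{score} of a codeword at a source sequence by
\begin{equation}
S(x^n,y^n)=\lambda n\big(D-d(x^n,y^n)\big).
\end{equation}
A sequence is uncovered exactly when all scores are negative. We first state a general lemma that finds such a point.

Fix parameters $\Gamma\ge1$ and $\gamma>1$. For a real number $N>1$, put
\begin{equation}\label{eq:etaT}
\eta=(\log N)^{-2},\qquad T_0=2\Gamma(\log N+2).
\end{equation}

\begin{definition}[Regular scores]\label{def:regular}
Let $\Omega$ be a compact subset of a Euclidean space. Let the \emph{clock} $T(u)=\mathrm{const}-|u|^2/2$ be nonnegative on $\Omega$. Finitely many continuous functions $s_i:\Omega\to\R$ are \emph{$N$-regular} with \emph{speeds} $\theta_i\in[1/\Gamma,\Gamma]$ if the following holds at each $u\in\Omega$ with $T(u)>0$.

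There is a linear subspace $\mathcal E$ of dimension $q\ge N$ such that $u+v\in\Omega$ for all sufficiently small $v\in\mathcal E$. For each $i$ there are $g_i\in\mathcal E$ and a symmetric operator $H_i$ on $\mathcal E$ such that, as $v\to0$ in $\mathcal E$,
\begin{equation}\label{eq:taylor}
s_i(u+v)\le s_i(u)+\langle g_i,v\rangle-\tfrac12\langle v,H_iv\rangle+o(|v|^2),
\end{equation}
and
\begin{equation}\label{eq:regular}
|g_i|^2\le(\theta_i+\eta)q,\qquad \tr H_i\ge(\theta_i-\eta)q,\qquad \tr|H_i|^\gamma\le\Gamma q .
\end{equation}
\end{definition}

The first two conditions in~(\ref{eq:regular}) express the balance between diffusion and drift. The third prevents the drift from being concentrated in a few directions.

\begin{definition}[Potential]
With $\mathsf Z$ a standard normal variable, define for $s\in\R$ and $t\ge0$
\begin{equation}
\psi(s,t)=e^s\,E\left[\frac1{9+(s+t+\sqrt{2t}\,\mathsf Z)^2}\right].
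\end{equation}
\end{definition}

\begin{lemma}[Finding a hole]\label{lem:hole}
There are $c_*\in(0,1)$ and $N_0$, depending only on $\Gamma$ and $\gamma$, such that the following holds for $N\ge N_0$. Let the $s_i$ be $N$-regular, and let $u_0\in\Omega$ satisfy $T(u_0)=T_0$. Suppose that the numbers $S_i=s_i(u_0)$ satisfy
\begin{equation}\label{eq:start}
S_i\le\log N\ \text{ for all } i,\qquad \sum_i\psi(S_i,\theta_iT_0)\le c_*N .
\end{equation}
Then some $u\in\Omega$ satisfies
\begin{equation}\label{eq:hole}
T(u)=0,\qquad s_i(u)\le-1\ \text{ for all } i,\qquad \sum_i\psi(s_i(u),0)\le N .
\end{equation}
\end{lemma}

\begin{lemma}[Starting point]\label{lem:start}
Let the speeds $\theta_i$ be deterministic. Let the random variables $S_i$ satisfy $\Pr(j\le S_i<j+1)\le\nu_ie^{-j}$ for all integers $j$, where $\sum_i\nu_i\le c_*N/20$. Then~(\ref{eq:start}) holds with probability at least $\frac12$.
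\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix~\ref{app:lemmas}. Neither requires any independence among the scores.
\end{proof}

We now return to the source. Let $W_y(dx)=e^{-\lambda d(x,y)}P_X(dx)/Z(y)$, and let $\nabla$ and $\Delta$ be the gradient and Laplacian in $x$. The integral of $\operatorname{div}(e^{-\lambda d}\nabla d)$ over $\cX$ vanishes. This gives the balance identity
\begin{equation}\label{eq:stein}
J(y):=E_{W_y}\big[\lambda^2|\nabla d(X,y)|^2\big]=E_{W_y}\big[\lambda\,\Delta d(X,y)\big].
\end{equation}
The speed of a codeword will be $\theta(y^n)=\frac1{mn}\sum_{l=1}^nJ(y_l)$.

We will perturb only the coordinates in a uniformly random $k$-element set $K\subset\{1,\dots,n\}$, independent of $X^n$. Call $y^n$ \emph{typical} for $(X^n,K)$ if both of the sums
\begin{equation}\label{eq:typical}
\sum_{l\in K}\lambda^2|\nabla d(X_l,y_l)|^2,\qquad \sum_{l\in K}\lambda\,\Delta d(X_l,y_l)
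\end{equation}
are within $k^{0.9}$ of $mk\,\theta(y^n)$.

\begin{lemma}\label{lem:ld}
For all large $n$ there is a set $\cG_n\subset\cY^n$ such that the following hold for $1\le k\le cn$, with $S=S(X^n,y^n)$.
\begin{enumerate}[i)]
\item If $y^n\notin\cG_n$, then $\Pr(S\ge-n^{0.6})\le e^{-nR-cn}$.
\item If $y^n\in\cG_n$, then $c\le\theta(y^n)\le C$, and $\Pr(j\le S<j+1)\le Ce^{-nR-j}/\sqrt n$ for all integers $j$.
\item If $y^n\in\cG_n$, then
$\Pr(S\ge-k^{0.6},\ y^n\text{ not typical})\le Ce^{-nR}e^{k^{0.6}-ck^{0.8}}/\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ld}.
\end{proof}

These three lemmas combine to bound the uncovered probability from below.

\begin{lemma}\label{lem:void}
There are $c_0>0$ and $k_0$ such that, for every integer $k$ with $k_0\le k\le c_0n$, every codebook of size $M\le c_0k\sqrt n\,e^{nR}$ leaves uncovered a set of probability at least $\frac14(c_0/k)^{mk}$.
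\end{lemma}

\begin{proof}
\emph{Coordinates.} Identify the tangent space at $x$ isometrically with $\R^m$, and let $\exp_x$ be the Riemannian exponential map. For $w\in\R^m$ put
\begin{equation}
\Phi_x(w)=\exp_x\!\Big(\frac{w}{\sqrt{1+|w|^2}}\Big),\qquad f_{x,y}(w)=\lambda\,d(\Phi_x(w),y).
\end{equation}
The derivatives of $f_{x,y}$ up to order three are bounded uniformly in $x$, $y$ and $w$. Hence $f_{x,y}$, its squared gradient and its Euclidean Laplacian are uniformly Lipschitz. The argument of $\exp_x$ equals $w+O(|w|^3)$, so at $w=0$ the last two quantities equal $\lambda^2|\nabla d(x,y)|^2$ and $\lambda\Delta d(x,y)$.

Take $\gamma=2$ and $N=mk$. Choose $\Gamma$ so that $\theta(y^n)\in[1/\Gamma,\Gamma]$ on $\cG_n$ and the Hessian of every $f_{x,y}$ has operator norm at most $\sqrt\Gamma$.

\emph{Choice of the starting point.} Apply Lemma~\ref{lem:start} to the codewords in $\cG_n$. By Lemma~\ref{lem:ld}(ii), $\sum_i\nu_i\le Cc_0k$, which is at most $c_*N/20$ for small $c_0$. So~(\ref{eq:start}) holds for these codewords with probability at least $\frac12$.

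Call a codeword \emph{near} if its score at $X^n$ is at least $-k^{0.6}$. By Lemma~\ref{lem:ld}(i) and (iii), the probability that some near codeword lies outside $\cG_n$ or is not typical is at most
\begin{equation}
n^{3/2}e^{-cn}+Ck\,e^{k^{0.6}-ck^{0.8}} .
\end{equation}
This is less than $\frac14$ when $k_0$ is large. Thus, with probability at least $\frac14$, the near codewords all belong to $\cG_n$, are all typical, and satisfy~(\ref{eq:start}). Fix such a realization of $(X^n,K)$.

\emph{Regularity.} Let $\Omega$ be the ball $|u|^2\le2T_0$ in $(\R^m)^K$, with clock $T(u)=T_0-|u|^2/2$ and $u_0=0$. Let $x^n(u)$ be obtained from $X^n$ by replacing $X_l$ with $\Phi_{X_l}(u_l)$ for $l\in K$. To a codeword $y^n$ we attach the function
\begin{equation}
s(u)=S(x^n(u),y^n)=S(X^n,y^n)-\sum_{l\in K}\big(f_{X_l,y_l}(u_l)-f_{X_l,y_l}(0)\big).
\end{equation}
On $\Omega$ we have $\sum_l|u_l|\le\sqrt{2kT_0}\le C\sqrt{k\log k}$. By the Lipschitz bounds, each of $s$, $|\nabla s|^2$ and $\tr\nabla^2s$ varies by at most $C\sqrt{k\log k}$ over $\Omega$.

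For large $k$, a codeword that is not near therefore has $s\le-1$ throughout $\Omega$. For a near codeword, typicality shows that $|\nabla s|^2$ and $-\tr\nabla^2s$ stay within $k^{0.9}+C\sqrt{k\log k}\le\eta N$ of $N\theta(y^n)$. The Hessian of $s$ is block diagonal, so $\tr(\nabla^2s)^2\le\Gamma N$. The near codewords are thus $N$-regular, with $\mathcal E=(\R^m)^K$, $g=\nabla s$ and $H=-\nabla^2s$.

\emph{Conclusion.} Lemma~\ref{lem:hole} now gives a sequence that agrees with $X^n$ outside $K$ and at which every codeword has score at most $-1$. Moving each of its coordinates in $K$ by a distance at most $c/k$ leaves all scores negative. A geodesic ball of that radius has probability at least $(c_0/k)^m$ if $c_0$ is small.

Hence, with probability at least $\frac14$ over $K$ and the coordinates outside $K$, the conditional probability of being uncovered is at least $(c_0/k)^{mk}$. Averaging proves the lemma.
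\end{proof}

We can now prove the lower bound in~(\ref{eq:main}). Put $c_1=\min\{c_0,1/(2m)\}$ and $k=\lfloor c_1L/\log L\rfloor$. Since $\log20\le L\le n\log n$, we have $k\le c_0n$. If $k\ge k_0$, then
\begin{equation}
mk\log(k/c_0)+\log4\le L/2+\log4<L .
\end{equation}
Therefore $\frac14(c_0/k)^{mk}>e^{-L}\ge\varepsilon$, and Lemma~\ref{lem:void} yields
\begin{equation}\label{eq:final}
M_n(D,\varepsilon)\ge c\,\frac{L}{\log L}\,\sqrt n\,e^{nR}.
\end{equation}
If $k<k_0$, then $L/\log L$ is bounded. By Lemma~\ref{lem:ld}(i) and (ii),
\begin{equation}\label{eq:volume}
\Pr\big(d(X^n,y^n)\le D\big)\le Ce^{-nR}/\sqrt n\quad\text{for every }y^n,
\end{equation}
so~(\ref{eq:final}) follows from the union bound. This completes the proof of Theorem~\ref{thm:main}.

For comparison, the variable-length $d$-semifaithful cost for these pairs is $nR+\frac12\log n+O(1)$ nats. The lower bound holds because~(\ref{eq:volume}) bounds the probability of every cell. The upper bound is attained by the scheme of~\cite{sw} with proposal $Q^{\times n}$, whose index is geometric with entropy at most $1-\log p_n$.

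\section{On Coverings by $\ell_p$ Balls}\label{sec:lp}

We prove Theorem~\ref{thm:lp}. Every covering has density at least one, so we may take $n$ large. Let $\rho(z)=|z|^p$, and scale so that $B=\{z^n:\sum_l\rho(z_l)\le n/p\}$. The derivatives of $\rho$ are unbounded, so we begin by truncating them.

\emph{Truncation.} Put $\xi=\min\{1,2p-2\}$ and $\gamma=\min\{p,2\}$, and define $a$ by $a^{2p+1}=n^{\xi/30}$. Let $\rho_n$ agree with $\rho$ on $[-a,a]$ and follow the tangent lines outside, so that $\rho_n\le\rho$. Let $\chi$ equal $1$ for $2/a\le|z|\le a-1$, vanish for $|z|\le1/a$ and $|z|\ge a$, and interpolate linearly in between. Put $\phi=\chi\rho''$.

The function $\rho_n'$ is absolutely continuous, $\rho_n''\ge\phi$ almost everywhere, and $\phi$ is continuous. Hence, at every $z$,
\begin{equation}\label{eq:lptaylor}
\rho_n(z+v)\ge\rho_n(z)+\rho_n'(z)v+\tfrac12\phi(z)v^2+o(v^2).
\end{equation}
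We have $0\le\phi\le Ca^p$, and $\phi$ has Lipschitz constant at most $Ca^{p+1}$. Also $(\rho_n')^2=p^2\min\{|z|,a\}^{2p-2}$. So each of $F_1=(\rho_n')^2$, $F_2=\phi$ and $F_3=\phi^\gamma$ satisfies
\begin{equation}\label{eq:holder}
|F(z)|\le Cn^{\xi/30},\qquad |F(z)-F(z')|\le Cn^{\xi/30}|z-z'|^\xi .
\end{equation}

Let $W$ be the probability measure with density $e^{-\rho_n}/Z_n$, and let $Z=\int e^{-\rho}$. Since $p>1$, integration by parts gives
\begin{equation}
J:=Z^{-1}\!\int(\rho')^2e^{-\rho}=Z^{-1}\!\int\rho''e^{-\rho}\in(0,\infty).
\end{equation}
The region $|z|\ge a-1$ contributes less than any power of $1/n$ to these integrals and to their truncated versions. Moreover, $\int_{|z|\le2/a}\rho''\le Ca^{1-p}$, and $(\rho'')^\gamma$ is locally integrable because $(2-p)\gamma<1$. Therefore
\begin{equation}\label{eq:lpmeans}
Z_n=Z+o(1/n),\qquad E_W[F_1]=J+o(1/n),\qquad E_W[F_2]\ge J-Ca^{1-p},\qquad E_W[F_3]\le C .
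\end{equation}
Take $N=n$, give every center the speed $J$, and fix $\Gamma\ge\max\{J,\,1/J,\,\sup_nE_W[F_3]+1\}$.

\emph{Volume estimates.} Put $S(z^n)=n/p-\sum_l\rho_n(z_l)$. We have $\vol(B)=Z^n(n/p)^{n/p}/(n/p)!$, so Stirling's formula gives
\begin{equation}\label{eq:lpchange}
dz^n=Z_n^n\,e^{n/p}e^{-S}\,W^{\times n}(dz^n)\le C\sqrt n\,\vol(B)\,e^{-S}\,W^{\times n}(dz^n).
\end{equation}
Under $W$, the variance of $\rho_n$ is bounded below and its third moment is bounded above, uniformly in $n$. The anticoncentration bound~(\ref{eq:anti}) then gives
\begin{equation}\label{eq:lpshell}
\vol\{j\le S<j+1\}\le C\vol(B)\,e^{-j}.
\end{equation}
Call $z^n$ typical if each of the three sums $\sum_lF(z_l)$ is within $n^{0.9}$ of $nE_W[F]$. By~(\ref{eq:holder}), Hoeffding's inequality and~(\ref{eq:lpchange}),
\begin{equation}\label{eq:lpatyp}
\vol\{S\ge-n^{0.6},\ z^n\text{ not typical}\}\le C\sqrt n\,\vol(B)\,e^{n^{0.6}-n^{0.7}} .
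\end{equation}

\emph{Finding an uncovered point.} Suppose that~(\ref{eq:lpdensity}) fails. Choose a large $t$ for which $\cC_t=\cC\cap[-t,t]^n$ satisfies $|\cC_t|\vol(B)\le2c_pn\,(2t-4n)^n$. Let $X^n$ be uniform on $[-t+2n,t-2n]^n$. Let $\Omega$ be the ball $|u|^2\le2T_0$, with clock $T_0-|u|^2/2$ and $u_0=0$. Centers outside $\cC_t$ cover no point of $X^n+\Omega$. To $y^n\in\cC_t$ we attach the function $s(u)=S(X^n+u-y^n)$, and we call $y^n$ near if $s(0)\ge-n^{0.6}$.

If $c_p$ is small, then~(\ref{eq:lpshell}) and Lemma~\ref{lem:start} give~(\ref{eq:start}) with probability at least $\frac12$. By~(\ref{eq:lpatyp}), with probability $1-o(1)$ the difference $X^n-y^n$ is typical for every near center. Fix $X^n$ with both properties.

Over $\Omega$, each $s$ differs from $s(0)$ by at most $pa^{p-1}\sqrt{2nT_0}\le n^{0.55}$. So centers that are not near have $s\le-1$ throughout $\Omega$. By~(\ref{eq:holder}) and H\"older's inequality, each of the three sums $\sum_lF(X_l+u_l-y_l)$ differs from its value at $u=0$ by at most
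\begin{equation}
Cn^{\xi/30}\,n^{1-\xi/2}(2T_0)^{\xi/2}=o(\eta n).
\end{equation}
Together with~(\ref{eq:lptaylor}) and~(\ref{eq:lpmeans}), this shows that the near centers are $n$-regular, with $g=\nabla s$ and $H$ the diagonal matrix with entries $\phi(X_l+u_l-y_l)$.

Lemma~\ref{lem:hole} gives a point $u$ at which every $s$ is negative. Since $\rho\ge\rho_n$, the point $X^n+u$ is uncovered. This contradiction proves Theorem~\ref{thm:lp}.

\section{On Binary Covering Codes}\label{sec:binary}

We prove Theorem~\ref{thm:binary} by applying Lemma~\ref{lem:hole} inside the solid cube and then rounding to a vertex. Let $\mu$ be the left side of~(\ref{eq:bindensity}). Since $\mu\ge1$, we may assume that $\beta$ is smaller than a suitable absolute constant. We write vectors without superscripts. A codeword $y$ covers $x$ when $\langle x,y\rangle\ge\beta n$. Put
\begin{equation}
\lambda=\operatorname{artanh}\beta,\qquad I=\lambda\beta-\log\cosh\lambda,\qquad \tau=\frac1{32\log(1/\lambda)},\qquad N=\frac{2\tau}{\lambda^2},
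\end{equation}
and take $\Gamma=1$, $\gamma=2$ and all speeds equal to $1$. It suffices to find an uncovered vertex when $\mu\le cN$.

\emph{Regularity.} Define
\begin{equation}
T(u)=\tfrac12\big(n\lambda^2-|u|^2\big)-\tau,\qquad
\Omega=\{u\in[-\lambda,\lambda]^n:T(u)\ge0\},\qquad
s_y(u)=\langle u,y\rangle-n\lambda\beta+T(u).
\end{equation}
At a point with $T(u)>0$, let $\mathcal E$ be spanned by the coordinate directions with $|u_l|<\lambda$. Its dimension satisfies $q\lambda^2\ge n\lambda^2-|u|^2\ge2\tau$, so $q\ge N$. Relation~(\ref{eq:taylor}) holds with $H$ the identity and $g$ the projection of $y-u$ onto $\mathcal E$. For small $\beta$ we have $|g|^2\le(1+\lambda)^2q\le(1+\eta)q$. The scores are thus $N$-regular.

\emph{The starting point.} Define $\lambda'>0$ by $\lambda'^2=\lambda^2-2(T_0+\tau)/n$. Since $T_0\le4\log(1/\beta)+4$, the hypothesis on $n\beta^2$ ensures that $\lambda'$ exists and that $\lambda'\ge\lambda/2$. Let $X$ be a uniform vertex and put $u_0=\lambda'X$, so that $T(u_0)=T_0$.

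Write $S_y=s_y(u_0)$. The function $\tanh(t)/t$ is decreasing and $\beta/\lambda=1-O(\beta^2)$, so
\begin{equation}
n(\log\cosh\lambda-\log\cosh\lambda')\ge\frac{n\beta}{2\lambda}(\lambda^2-\lambda'^2)=\frac\beta\lambda(T_0+\tau)\ge T_0-1 .
\end{equation}
Hence $E[e^{S_y}]=(\cosh\lambda')^ne^{T_0-n\lambda\beta}\le e^{1-nI}$. After tilting by $e^{S_y}$, the Hamming distance from $X$ to $y$ is binomial with parameter in $[\frac14,\frac12]$. Each of its values has probability at most $C/\sqrt n$, and at most $C/\lambda$ of them put $S_y$ in a given unit interval. Therefore
\begin{equation}\label{eq:binshell}
\Pr(j\le S_y<j+1)\le\frac{Ce^{-nI}}{\lambda\sqrt n}\,e^{-j}.
\end{equation}

After tilting instead by $e^{\lambda\langle X,y\rangle}$, the distance is binomial with mean $r$. By Stirling's formula, each value $r-j$ with $0\le j\le1/\lambda\le\sqrt n$ has tilted probability at least $c/\sqrt n$. Its original probability is $e^{-nI-2\lambda j}$ times its tilted one. A ball thus has probability at least $ce^{-nI}/(\lambda\sqrt n)$.

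So~(\ref{eq:binshell}) gives $\sum_y\nu_y\le C\mu$. If $\mu\le cN$ with $c$ small, Lemmas~\ref{lem:start} and~\ref{lem:hole} produce a point $u$ satisfying~(\ref{eq:hole}). Since $e^s(9+s^2)\le4$ for $s\le-1$, this point has
\begin{equation}
s_y(u)\le-1\ \text{ for all }y,\qquad\sum_ye^{2s_y(u)}\le4N .
\end{equation}

\emph{Rounding.} Let $X'$ be a random vertex with independent coordinates and $E[\lambda X'_l]=u_l$. Because $T(u)=0$,
\begin{equation}
\lambda\big(\langle X',y\rangle-\beta n\big)=s_y(u)+\sum_ly_l(\lambda X'_l-u_l).
\end{equation}
The summands are centered and bounded by $2\lambda$, and their variances add up to $2\tau$. Put $b=1/(4\tau)=8\log(1/\lambda)$, so that $b\ge2$ and $2\lambda b\le1$. We use the Chernoff bound together with $e^t\le1+t+t^2$ for $|t|\le1$. The expected number of codewords covering $X'$ is then at most
\begin{equation}
\sum_ye^{bs_y(u)+2\tau b^2}\le4Ne^{2-b}e^{b/2}\le4e^2\lambda^2<1 .
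\end{equation}
Some vertex is therefore uncovered, which proves Theorem~\ref{thm:binary}.

The rounding step is what limits $N$ to about $\beta^{-2}$, since it perturbs each score by about $\beta\sqrt N$. Whether the density grows with $n$ at a fixed relative radius remains open.

\begin{thebibliography}{99}

\bibitem{zyw} Z.~Zhang, E.-H. Yang, and V.~K. Wei, ``The redundancy of source coding with a fidelity criterion---Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, pp.~71--91, 1997.

\bibitem{sw} S.~M. Sriramu and A.~B. Wagner, ``Exact redundancy for symmetric rate-distortion,'' arXiv:2601.11927, 2026.

\bibitem{fan} Y.~Fan, ``Exact redundancy under average and almost-sure distortion constraints,'' arXiv:2611.19729, 2026.

\bibitem{fhal} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.

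\bibitem{kv} V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.~3309--3338, 2012.

\bibitem{tan} V.~Y.~F. Tan, ``Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources,'' arXiv:2611.13573, 2026.

\bibitem{mp} R.~J. McEliece and E.~C. Posner, ``Hide and seek, data storage, and entropy,'' \emph{Ann. Math. Statist.}, vol.~42, no.~5, pp.~1706--1716, 1971.

\bibitem{rogers} C.~A. Rogers, ``A note on coverings,'' \emph{Mathematika}, vol.~4, pp.~1--6, 1957.

\bibitem{cfr} H.~S.~M. Coxeter, L.~Few, and C.~A. Rogers, ``Covering space with equal spheres,'' \emph{Mathematika}, vol.~6, pp.~147--157, 1959.

\bibitem{chll} G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein, \emph{Covering Codes}. North-Holland, 1997.

\bibitem{lm} S.~Lovett and R.~Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol.~44, no.~5, pp.~1573--1582, 2015.

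\bibitem{lrr} A.~Levy, H.~Ramadas, and T.~Rothvoss, ``Deterministic discrepancy minimization via the multiplicative weight update method,'' in \emph{Proc. IPCO}, 2017.

\bibitem{pv} L.~Pesenti and A.~Vladu, ``Discrepancy minimization via regularization,'' in \emph{Proc. ACM-SIAM SODA}, 2023.

\bibitem{spencer} J.~Spencer, ``Six standard deviations suffice,'' \emph{Trans. Amer. Math. Soc.}, vol.~289, no.~2, pp.~679--706, 1985.

\bibitem{danskin} J.~M. Danskin, ``The theory of max-min, with applications,'' \emph{SIAM J. Appl. Math.}, vol.~14, no.~4, pp.~641--664, 1966.

\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\appendices

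\section{Detailed Computations}

\subsection{Proof of Lemma~\ref{lem:param}}\label{app:param}

Let $\Lambda(t)=\max_y\log E[e^{-td(X,y)}]$, which is convex. By Danskin's theorem~\cite{danskin}, its right and left derivatives are the largest and smallest $t$-derivatives of $\log E[e^{-td(X,y)}]$ among the maximizers $y$.

The concave function $-tD-\Lambda(t)$ therefore has right derivative $D^*-D>0$ at $0$. It tends to $-\infty$ as $t\to\infty$, since $\Pr(d(X,y)\le D/2)>0$ for some $y$. Let $\lambda>0$ be a maximizer. By the derivative formula, $Z(\cdot)$ has maximizers $y_0$ and $y_1$ with
\begin{equation}
E_{W_{y_0}}[d(X,y_0)]\le D\le E_{W_{y_1}}[d(X,y_1)],
\end{equation}
where $W_y$ is the tilted source law defined in Section~\ref{sec:converse}. Choose weights on $y_0$ and $y_1$ that average these two means to $D$. Let $Q$ be the law of $gy_i$, where $i$ has these weights and $g$ is independent and Haar distributed on $G$.

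We have $d(x,gy_i)=d(g^{-1}x,y_i)$ and $g^{-1}x\sim P_X$. So the law of $d(x,Y)$ is the corresponding mixture of the laws of $d(X,y_i)$, whatever $x$ is. Since $Z(y_0)=Z(y_1)=Z^*$, tilting preserves the weights, and the tilted mean is $D$. If the tilted variance were zero, then $d(x,Y)=D$ almost surely. This contradicts $E[d(x,Y)]\ge D^*$.

The channel $e^{-\lambda d(x,y)}Q(dy)/Z^*$ has distortion $D$ and mutual information at most $-\lambda D-\log Z^*$. Conversely, the variational formula for relative entropy gives $I(X;Y)\ge-\lambda E[d(X,Y)]-\log Z^*$ for every channel. This proves~(\ref{eq:param}).

\subsection{Properties of the potential}

Write $h_0(s)=1/(9+s^2)$ and $h(s,t)=E[h_0(s+t+\sqrt{2t}\,\mathsf Z)]$, so that $\psi=e^sh$. Primes denote derivatives in $s$. The function $h$ is smooth and satisfies $\partial_th=h''+h'$. Hence
\begin{equation}\label{eq:heat}
\partial_t\psi=\psi''-\psi' .
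\end{equation}
Direct differentiation gives $|h_0'|\le h_0/3$ and $|h_0''|\le2h_0/9$, and both bounds pass to $h$ by averaging. Since $\psi'=e^s(h+h')$ and $\psi''=e^s(h+2h'+h'')$,
\begin{equation}\label{eq:psider}
0\le\psi'\le2\psi,\qquad0\le\psi''\le2\psi .
\end{equation}
Jensen's inequality for $v\mapsto1/(9+v)$ gives
\begin{equation}\label{eq:psilow}
\psi(s,t)\ge\frac{e^s}{9+(s+t)^2+2t}.
\end{equation}
Finally, $\int h(s,t)\,ds=\pi/3$, and $\sup_{[j,j+1]}h\le e^{1/3}\int_j^{j+1}h$. So for every $t\ge0$,
\begin{equation}\label{eq:psimass}
\sum_{j\in\mathbb Z}e^{-j}\sup_{j\le s\le j+1}\psi(s,t)\le e^{4/3}\,\frac\pi3\le4 .
\end{equation}

\section{Proofs of lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hole}]
Put $\alpha=1-1/\gamma$. Define a barrier and a penalty by
\begin{equation}
b(T)=\frac T{2\Gamma}-2,\qquad A(T)=\int_0^T\big(9\eta+e^{-\alpha t/(4\Gamma)}\big)\,dt .
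\end{equation}
Then $b(T_0)=\log N$. For large $N$ we also have $A(T_0)\le A_0:=1+4\Gamma/\alpha$. By~(\ref{eq:psilow}), there is $c_2>0$, depending only on $\Gamma$, such that
\begin{equation}\label{eq:barrier}
\psi(b(T),\theta T)\ge c_2\,e^{T/(4\Gamma)}\qquad\text{for }T\ge0,\ \ 1/\Gamma\le\theta\le\Gamma .
\end{equation}
Choose $c_*$ so small that
\begin{equation}\label{eq:cstar}
2c_*e^{A_0}\le1,\qquad4\Gamma\big(2c_*e^{A_0}/c_2\big)^\alpha\le\frac1{4\Gamma}.
\end{equation}
Then take $N$ large enough that, in addition, $c_*N\ge1$ and $4\Gamma N^{-\alpha}\le\eta\le1/(8\Gamma)$.

Define
\begin{align}
\Psi(u)&=\sum_i\psi\big(s_i(u),\theta_iT(u)\big)+N\sum_i\big(s_i(u)-b(T(u))\big)_+^3,\\
\mathcal F(u)&=\log\big(1+\Psi(u)\big)+A(T(u)),
\end{align}
and let $u$ minimize the continuous function $\mathcal F$ over $\Omega$. By~(\ref{eq:start}), the cubic terms vanish at $u_0$ and $\Psi(u_0)\le c_*N$. Since $\mathcal F(u)\le\mathcal F(u_0)$ and $A\ge0$,
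\begin{equation}\label{eq:Psibound}
\Psi(u)\le2c_*e^{A_0}N\le N .
\end{equation}
If $T(u)=0$, then $N(s_i(u)+2)_+^3\le N$ for every $i$, and~(\ref{eq:hole}) follows. We suppose that $T=T(u)>0$ and derive a contradiction.

\emph{Step 1: few scores exceed the barrier.} Let $\cA=\{i:s_i(u)>b(T)\}$. Since $\psi$ increases in $s$, (\ref{eq:barrier}) and~(\ref{eq:Psibound}) give
\begin{equation}
|\cA|/N\le\big(2c_*e^{A_0}/c_2\big)\,e^{-T/(4\Gamma)} .
\end{equation}
Let $\mathcal E$, $q$, $g_i$ and $H_i$ be as in Definition~\ref{def:regular}. Let $V$ consist of the vectors in $\mathcal E$ that are orthogonal to $u$ and to every $g_i$ with $i\in\cA$. Write its codimension in $\mathcal E$ as $\kappa q$, so that $\kappa\le(|\cA|+1)/N$.

Put $\delta=\eta+4\Gamma\kappa^\alpha$. By subadditivity of $t\mapsto t^\alpha$ and~(\ref{eq:cstar}),
\begin{equation}
\delta\le2\eta+\frac1{4\Gamma}\,e^{-\alpha T/(4\Gamma)} .
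\end{equation}
In particular,
\begin{equation}\label{eq:delta}
\delta\le\frac1{2\Gamma},\qquad\kappa\le\frac18,\qquad4\delta<A'(T).
\end{equation}

\emph{Step 2: the balance survives on $V$.} Let $e$ be uniformly distributed on the vectors of an orthonormal basis of $V$ and their negatives. Then $E[\langle g_i,e\rangle]=0$, and
\begin{equation}\label{eq:diffusion}
E\big[\langle g_i,e\rangle^2\big]\le\frac{|g_i|^2}{(1-\kappa)q}\le\frac{\theta_i+\eta}{1-\kappa}\le\theta_i+\eta+4\Gamma\kappa\le\theta_i+\delta .
\end{equation}
The trace of $H_i$ over the orthogonal complement of $V$ in $\mathcal E$ is at most the sum of its $\kappa q$ largest singular values. By H\"older's inequality this is at most $(\kappa q)^\alpha(\Gamma q)^{1/\gamma}\le\Gamma\kappa^\alpha q$. The trace over $V$ is therefore at least $(\theta_i-\delta)q$, which is positive. Dividing by $\dim V\le q$ gives
\begin{equation}\label{eq:drift}
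E\big[\langle e,H_ie\rangle\big]\ge\theta_i-\delta .
\end{equation}

\emph{Step 3: a small step lowers $\mathcal F$.} For small $t>0$ we have $u+te\in\Omega$. Since $e\perp u$, the clock there is $T-t^2/2$. Every term of $\Psi$ is nondecreasing in $s_i$, so we may substitute the upper bound~(\ref{eq:taylor}).

Write $\psi_i$, $\psi_i'$ and $\psi_i''$ for the values at $(s_i(u),\theta_iT)$. By Taylor's formula and~(\ref{eq:heat}), the expected increase of the $i$th potential term is at most
\begin{equation}
\frac{t^2}2\Big(\psi_i''\,\big(E[\langle g_i,e\rangle^2]-\theta_i\big)-\psi_i'\,\big(E[\langle e,H_ie\rangle]-\theta_i\big)\Big)+o(t^2)\;\le\;2\delta t^2\psi_i+o(t^2).
\end{equation}
The last step uses~(\ref{eq:psider}), (\ref{eq:diffusion}) and~(\ref{eq:drift}).

For $i\notin\cA$, the cubic term increases by $O(t^3)$. For $i\in\cA$ we have $\langle g_i,e\rangle=0$, so its expected increase is at most
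\begin{equation}
\frac{3Nt^2}2\,\big(s_i(u)-b(T)\big)^2\Big(\frac1{2\Gamma}-E[\langle e,H_ie\rangle]\Big)+o(t^2).
\end{equation}
The last factor is nonpositive, because $\theta_i-\delta\ge1/(2\Gamma)$.

Summing the finitely many terms gives $E[\Psi(u+te)]\le(1+2\delta t^2)\Psi(u)+o(t^2)$. By concavity of the logarithm,
\begin{equation}
E[\mathcal F(u+te)]\le\mathcal F(u)+\frac{t^2}2\big(4\delta-A'(T)\big)+o(t^2).
\end{equation}
By~(\ref{eq:delta}), the right side is less than $\mathcal F(u)$ for small $t$. This contradicts the choice of $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Put $\nu=\sum_i\nu_i$. The union bound gives
\begin{equation}
\Pr\Big(\max_iS_i>\log N\Big)\le\nu\sum_{j\ge\lfloor\log N\rfloor}e^{-j}\le\frac{5\nu}N\le\frac14 .
\end{equation}
By~(\ref{eq:psimass}), $E\big[\sum_i\psi(S_i,\theta_iT_0)\big]\le4\nu\le c_*N/5$. By Markov's inequality, the second condition in~(\ref{eq:start}) fails with probability at most $\frac15$.
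\end{proof}

\section{Large Deviations Results}

\subsection{Standard bounds}

Consider a sum $U$ of independent variables whose variances add up to $\sigma^2$ and whose third absolute central moments add up to $\omega$. The Berry--Esseen theorem~\cite[Ch.~XVI]{feller} states that the distribution function of $(U-E[U])/\sigma$ differs from the standard normal one by at most $6\omega/\sigma^3$. In particular, if $\sigma^2\ge cn$ and $\omega\le Cn$, then
\begin{equation}\label{eq:anti}
\sup_t\Pr(t\le U<t+1)\le C'/\sqrt n,
\end{equation}
where $C'$ depends only on $c$ and $C$.

Hoeffding's inequality~\cite{hoeffding} states that a sum of $k$ independent variables with values in $[-b,b]$ deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(2kb^2)}$. The same bound holds for a sample of size $k$ drawn without replacement from a finite population in $[-b,b]$.

\subsection{Proof of~(\ref{eq:ball})}\label{app:ball}

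Let $U=\sum_ld(x_l,Y_l)-nD$, and let $\widetilde{\Pr}$ refer to the product of the tilted distributions in Lemma~\ref{lem:param}. Under $\widetilde{\Pr}$, the variable $U$ is a sum of $n$ centered, bounded, i.i.d.\ variables of positive variance. By~(\ref{eq:param}), for any $b>1$,
\begin{equation}
p_n=e^{-nR}\,\widetilde E\big[e^{\lambda U}\mathbf 1\{U\le-1\}\big]\ge e^{-nR-\lambda b}\,\widetilde{\Pr}(-b\le U\le-1).
\end{equation}
If the constant $b$ is large enough, the normal probability of this interval exceeds the Berry--Esseen error by at least $c/\sqrt n$ for all large $n$.

\subsection{Proof of Lemma~\ref{lem:ld}}\label{app:ld}

Let $W=\prod_lW_{y_l}$. Since $Z(y)\le Z^*$, (\ref{eq:param}) gives
\begin{equation}\label{eq:change}
P_X^{\times n}(dx^n)\le e^{-nR}\,e^{-S(x^n,y^n)}\,W(dx^n).
\end{equation}

Let $v(y)=\Var_{W_y}[d(X,y)]$. The density of $W_y$ with respect to $P_X$ is bounded above and below uniformly in $y$. Writing $d$ for $d(X,y)$, we get
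\begin{equation}\label{eq:meanshift}
\big|E_{P_X}[d]-E_{W_y}[d]\big|\le C\,E_{W_y}\big|d-E_{W_y}[d]\big|\le C\sqrt{v(y)} .
\end{equation}
The Poincar\'e inequality on the compact connected manifold $\cX$ also gives
\begin{equation}\label{eq:poincare}
v(y)\le C\,\Var_{P_X}[d]\le C\,E_{P_X}\big[|\nabla d|^2\big]\le C\,J(y).
\end{equation}
Let $\cG_n=\{y^n:\frac1n\sum_lv(y_l)\ge v_0\}$. Here $v_0>0$ is chosen so that $C\sqrt{v_0}\le(D^*-D)/2$, with $C$ the final constant in~(\ref{eq:meanshift}).

\emph{Part (i).} Let $y^n\notin\cG_n$. By~(\ref{eq:meanshift}) and concavity of the square root, $E_W[S]\le-\lambda n(D^*-D)/2$. Hoeffding's inequality gives $W(S\ge-n^{0.6})\le e^{-cn}$ for large $n$. Now apply~(\ref{eq:change}), and absorb the factor $e^{n^{0.6}}$ by decreasing $c$.

\emph{Part (ii).} Let $y^n\in\cG_n$. The function $J$ is bounded, and~(\ref{eq:poincare}) bounds $\theta(y^n)$ from below. Under $W$, the score is a sum of independent bounded variables with total variance at least $\lambda^2v_0n$. The claim follows from~(\ref{eq:anti}) and~(\ref{eq:change}).

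\emph{Part (iii).} Keep $K$ independent of $X^n$ under $W$. By~(\ref{eq:stein}), both sums in~(\ref{eq:typical}) have conditional mean $\sum_{l\in K}J(y_l)$ given $K$. This in turn is the sum of a sample drawn without replacement, with mean $mk\,\theta(y^n)$. Applying Hoeffding's inequality at each stage gives
\begin{equation}
W(y^n\text{ not typical})\le Ce^{-ck^{0.8}} .
\end{equation}
This event depends only on $K$ and on the coordinates in $K$. If $k\le cn$ with $c$ small, the remaining coordinates contribute variance at least $\lambda^2v_0n/2$ to $S$. Applying~(\ref{eq:anti}) conditionally, we obtain
\begin{equation}
W(j\le S<j+1,\ y^n\text{ not typical})\le Ce^{-ck^{0.8}}/\sqrt n .
\end{equation}
By~(\ref{eq:change}), it remains to multiply by $e^{-nR-j}$ and sum over $j\ge\lfloor-k^{0.6}\rfloor$. This proves the lemma.

\end{document}
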